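\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\bX}{\mathbf X}
\newcommand{\ts}{\theta^\star}
\newcommand{\wh}{\widehat}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator*{\argmin}{argmin}

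\title{Oblivious and Adaptive Outliers in\\ High-Dimensional Linear Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples an efficient algorithm needs for high-dimensional regression with isotropic covariates when a fraction $\eta$ of the data, covariates included, are outliers. The answer depends on whether the outliers may look at the clean sample. If they may not, as in Huber's contamination model, we give one algorithm for sparse, group-sparse and low-rank estimation in dimension $d$. Up to logarithmic factors, it needs only $\eta^2d$ samples beyond the clean sample size, whatever the sparsity or rank. In particular, a $p\times q$ matrix of rank $s$ is recovered from about $s(p+q)+\eta^2pq$ measurements. For $s$-sparse vectors we obtain the sample size $s+\eta^2\min(s^2,d)$ against oblivious outliers and $s+\min(\eta^2s^2,\eta^2s\sqrt d,\eta d)$ against adaptive ones. We match all three sample sizes with lower bounds against low-degree polynomials. Within that framework, the two standard models of outliers are polynomially separated for efficient estimation, although they need the same number of samples without computational limits.
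\end{abstract}

\section{Introduction}

An $s$-sparse vector in $\R^d$ can be learned from about $s\log d$ noisy linear measurements, and a $p\times q$ matrix of rank $s$ from about $s(p+q)$~\cite{nrwy,cp}. These sample sizes remain sufficient when a fraction $\eta$ of the data are outliers, provided that computation is free~\cite{gao,ll}. Efficient methods that tolerate a constant fraction of outliers among the covariates are far more demanding. They use at least $\min(s^2,d)$ samples for vectors~\cite{bdls,lslc} and $pq$ samples for matrices~\cite{li}, at which point the low rank is of no help.

Merad and Ga\"iffas~\cite{mg} approach this trade-off from the side of fast algorithms, treating sparse, group-sparse and low-rank estimation in one framework. Their squared error contains a term $s\eta$, and they ask whether the factor $s$ can be removed. For matrices, their method tolerates only a number of outliers tied to the confidence level. They also distinguish \emph{$\eta$-contamination}, where outliers are drawn from a fixed distribution, from \emph{$\eta$-corruption}, where they are chosen after seeing the data. For estimation, this distinction is usually expected to have little effect on rates (see the discussion in~\cite{chlln}). This leads to the question of the present paper: \emph{what is the least price that an efficient high-dimensional estimator must pay for outliers, and is it the same in the two models?}

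We find that it is not the same. Under contamination, a simple algorithm pays a price that does not involve the sparsity or the rank at all. Under corruption, this price is out of reach of low-degree methods, and for sparse vectors we identify the larger price that replaces it.

\subsection{Main contributions}

Up to logarithmic factors, all our bounds on the squared error have the form
\begin{equation}\label{eq:form}
\sigma^2\Big(\frac{s\nu}{n}+\eta\,(1+\Gamma)\Big),
\end{equation}
where $\sigma^2s\nu/n$ is the rate without outliers and $\Gamma$ is given in Table~\ref{tab}.

\begin{itemize}
\item Against oblivious outliers, we reach $\Gamma=\sqrt{d/n}$ for any structure described by a decomposable norm (Theorem~\ref{thm:obl}). The outliers are handled through a Gram matrix with at most $n$ rows, without semidefinite programming. For $p\times p$ matrices of rank $s$, a fraction of about $\sqrt{s/p}$ of outliers is thus tolerated at the clean sample size.

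\item Against adaptive outliers, we give an algorithm for sparse regression whose rate has three regimes (Theorem~\ref{thm:ad}). In the middle one it needs $\eta^2s\sqrt d$ samples, fewer than both the $\eta^2s^2$ given by the usual semidefinite relaxation and the $\eta d$ given by spectral filtering.

\item We prove low-degree lower bounds for every entry of Table~\ref{tab} (Theorem~\ref{thm:low}). They hold for standard Gaussian covariates and Gaussian noise.

\item It follows that adaptivity has a polynomial and purely computational cost. For $s=d^{2/3}$ and $\eta=d^{-1/6}$, about $d^{2/3}$ samples suffice in both models in exponential time. In polynomial time they still suffice under contamination, whereas the threshold under corruption is $d^{5/6}$. We know of no earlier separation of this kind.
\end{itemize}

The results have two main limitations. First, the lower bounds are unconditional for low-degree tests, but extend to all polynomial-time algorithms only conjecturally. Second, the upper bounds concern regression with isotropic covariates, and they are tight when the tails are sub-exponential. With only $k$ moments they lose a factor $(nd)^{O(1/k)}$, so they do not cover the whole setting of~\cite{mg}.

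\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\small
\begin{tabular}{lccc}
\toprule
Structure & $\nu$ & $\Gamma$, oblivious & $\Gamma$, adaptive\\
\midrule
$s$ nonzero entries & $\log (ed)$ & $\min(s,\sqrt d)/\sqrt n$ & $\min\Big(\frac{s}{\sqrt n},\sqrt{\frac{s\sqrt d}{n}},\frac dn\Big)$\\
$s$ nonzero rows & $q+\log p$ & $\min(s,\sqrt p)\sqrt{q/n}$ & $\min\Big(s\sqrt{\frac qn},\sqrt{\frac{sq\sqrt p}{n}},\frac dn\Big)$\\
rank $s$ & $p+q$ & $\sqrt{d/n}$ & not considered\\
\bottomrule
\end{tabular}
\caption{The price $\Gamma$ of outliers in~\eqref{eq:form} for a $p\times q$ parameter, with $d=pq$. Each entry is both an upper bound and a low-degree lower bound, with one exception. For $q>1$, the middle term of the adaptive group-sparse entry is proved only in the lower bound.}
\label{tab}
\end{table}

\subsection{Related Works}

Efficient robust sparse estimation starts with the semidefinite relaxation of~\cite{bdls}. It has since been extended to wider classes of regression problems and distributions~\cite{lslc,sasai,dklp,ln}, with sample sizes quadratic in $s$. Statistical query bounds~\cite{dks} and reductions from variants of planted clique~\cite{bb} support this quadratic cost when $s\lesssim\sqrt d$. The term $s/\sqrt n$ in Table~\ref{tab} belongs to this known regime, and our contribution for vectors lies in the range $s\gg\sqrt d$. For $p\times p$ matrices of rank $s$, the algorithm of~\cite{li} uses about $s^2p^2/\eta$ samples, and the same work gives a statistical query bound that is nearly quadratic in $p$.

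Oblivious and adaptive adversaries are equivalent up to polynomial changes in the sample size~\cite{blmt,bv}. A logarithmic gap in the error is known between adversaries that only add points and those that also remove some~\cite{dkklms,dks}. The closest work to ours is~\cite{chlln}, which separates the two models for Gaussian mean \emph{testing}. That separation is statistical and disappears for efficient algorithms, which is the reverse of what happens here. We borrow two ideas from it: filtering through a Gram matrix, and the remark that oblivious outliers cannot align with the noise in an empirical mean. We use them to bound the residuals of the outliers at the unknown parameter, which turns tools for testing into an estimator.

Running Huber regression after filtering the covariates follows~\cite{pjl,sasai}. Bounding the convex loss of the outliers at the target is a classical step in learning with malicious noise~\cite{abl}. Sum-of-squares certificates for sparse singular values, based on Schatten norms, were introduced for Gaussian matrices in~\cite{dhpt}. Proposition~\ref{prop:cert} follows that idea, with a short proof that needs neither Gaussian nor independent coordinates. Its decoupling step is in the spirit of~\cite{pisier}.

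Our lower bounds use the low-degree method~\cite{kwb}, which is known to fail on some problems~\cite{jv}. The oblivious instance is a mixture with cancelling means, as in~\cite{bb,chlln}. The adaptive instance also hides a spike behind a negative correlation, a device related to those of~\cite{dkns,mw}.

\subsection{Agenda}

Section~\ref{sec:setting} gives the assumptions and the regression step shared by both algorithms. Sections~\ref{sec:obl} and~\ref{sec:ad} treat oblivious and adaptive outliers. Section~\ref{sec:low} states the lower bounds, and Section~\ref{sec:app} draws the consequences for each structure. The main proofs are in the Appendix.

\section{Setting, Notation and Assumptions}\label{sec:setting}

The parameter $\ts$ is a $p\times q$ matrix, which we identify with a vector of $\R^d$, $d=pq$. We write $\|\cdot\|_2$ for the Euclidean norm and $\|\cdot\|_\op$ for the operator norm. The letters $c,C$ denote positive universal constants. The structure of $\ts$ is described by a norm $\|\cdot\|$, with dual $\|\cdot\|_*$, and a known integer $s$.

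\begin{assumption}\label{a:struct}
For all $u\in\R^d$, we have $\|\ts+u\|-\|\ts\|\ge\|u\|-3\sqrt s\,\|u\|_2$.
\end{assumption}

By decomposability~\cite{nrwy}, this holds in three cases: for the $\ell_1$ norm if $q=1$ and $\ts$ has at most $s$ nonzero entries, for the sum of the Euclidean norms of the rows if it has at most $s$ nonzero rows, and for the nuclear norm if its rank is at most $s$. In each case we call such a parameter \emph{$s$-sparse}.

\begin{assumption}\label{a:data}
The clean sample consists of $n$ independent copies of $(X,Y)$, where $Y=\ip{X}{\ts}+\xi$, $\E XX^\top=I_d$ and $\E[\xi X]=0$. For some known $k\ge4$, $K\ge1$ and $\sigma>0$,
\[
\|\xi\|_{L_k}\le K\sigma\qquad\text{and}\qquad\|\ip Xu\|_{L_k}\le K\|u\|_2\quad\text{for all }u\in\R^d .
\]
\end{assumption}

\begin{definition}
The observed data $(X_i,Y_i)_{i\le n}$ are obtained from the clean sample by replacing the points indexed by a set $\cO$, with $|\cO|\le\eta n$. The new points are the outliers and the others are the inliers. The outliers are \emph{adaptive} if nothing more is assumed. They are \emph{oblivious} if their positions and values are independent of the clean sample.
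\end{definition}

Oblivious outliers may depend on $\ts$ and on one another. An i.i.d.\ sample from Huber's mixture with contamination rate $\eta/2$ is of this type, outside an event of probability $e^{-c\eta n}$.

We fix a confidence parameter $\delta\in(0,1)$ and a large universal constant $C_0$, and we set
\[
\Lambda=C_0\,kK\,(nd/\delta)^{1/k},\qquad m=\lceil\eta n+\Lambda\rceil,\qquad N(u)=\max\big(\|u\|_2,\|u\|/\sqrt s\big).
\]
For sub-exponential data, the choice $k=4+\log(nd/\delta)$ makes $\Lambda$ polylogarithmic. Our algorithms work on batches of some size $n_0\le n$. We let $\nu$ be a known number such that
\[
\E\Big\|\sum_{i\le n_0}\varepsilon_iX_i\Big\|_*\le\sqrt{n_0\nu}
\]
for clean covariates and independent random signs $\varepsilon_i$. For sub-Gaussian covariates, $\nu$ has the order given in Table~\ref{tab}.

Both algorithms end with the same step. Given a scale $\lambda$, let $\ell$ be Huber's loss with threshold $\Lambda\lambda$. That is, $\ell(x)=x^2/2$ if $|x|\le\Lambda\lambda$, and $\ell(x)=\Lambda\lambda|x|-\Lambda^2\lambda^2/2$ otherwise. Write $\ell_i(\theta)=\ell(Y_i-\ip{X_i}{\theta})$. For a subset $I$ of a batch and an accuracy $\bar\epsilon$, define
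\[
\mathrm{Fit}(I,\lambda,\bar\epsilon)\in\argmin_{\theta\in\R^d}\ \frac1{n_0}\sum_{i\in I}\ell_i(\theta)+\frac{\bar\epsilon\lambda}{100\sqrt s}\|\theta\| .
\]

\begin{proposition}\label{prop:fit}
Grant Assumptions~\ref{a:struct} and~\ref{a:data}. Fix $\lambda\ge\sigma$ and $\bar\epsilon>0$ with $\Lambda^4(s\nu+m)/n_0\le\bar\epsilon^2\le1$, and let $\rho=\bar\epsilon\lambda$. With probability at least $1-\delta/2$, the following holds for all subsets $I$ of the batch. If $I$ contains at least $n_0-11m$ inliers and
\begin{equation}\label{eq:outl}
\sup_{N(u)\le\rho}\ \frac1{n_0}\sum_{i\in I\cap\cO}\big(\ell_i(\ts)-\ell_i(\ts+u)\big)\le\frac{\rho^2}{\Lambda},
\end{equation}
then $N(\mathrm{Fit}(I,\lambda,\bar\epsilon)-\ts)\le\rho$.
\end{proposition}

The proof is in Appendix~\ref{p:fit}. The next two sections obtain~\eqref{eq:outl} in different ways. Throughout, we treat eigenvector computations and convex minimization as exact.

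\section{The Oblivious Case with Gradient Screening}\label{sec:obl}

Robust estimators usually certify that the outliers have little influence in \emph{every} sparse direction, and this is where the dependence on $s$ comes from. Since $\ell\ge0$, however, condition~\eqref{eq:outl} already holds if the outliers have a small loss at the single point $\ts$. It is therefore enough to estimate the numbers $\ip{X_i}{\ts}$ roughly, and to discard the points that disagree with the estimate.

Given a current iterate $\theta$, the negative gradient of the quadratic risk is $\ts-\theta$. Its empirical version has an error of Euclidean norm about $\sqrt{d/n}$, so it is a useless estimate of that vector. Yet its error along a \emph{fixed} vector of length $\sqrt d$ is also only about $\sqrt{d/n}$, and an oblivious outlier is such a fixed vector.

One obstacle remains. The gradient is itself computed from contaminated data, so some outliers could conceal others. Doing so requires large inner products between them, which the following procedure removes. Given a symmetric matrix $H$, $\mathrm{Prune}(H)$ repeats one operation $8m$ times. It computes a unit eigenvector $v$ for an eigenvalue of largest modulus, draws an index $i$ with probability $v_i^2$, and deletes row and column $i$.

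\begin{lemma}\label{lem:prune}
Suppose that deleting some set of at most $m$ indices from $H$ leaves a matrix of operator norm at most $h$. Then the output of $\mathrm{Prune}(H)$ has operator norm at most $3h$, with probability at least $1-e^{-m/4}$.
\end{lemma}

\begin{proof}
Call the indices of that set bad, and the others good. Suppose that the current matrix has norm $a>3h$, and split $v$ into its good and bad parts $v_G$ and $v_B$. The good rows of the eigenvalue equation give $a\|v_G\|_2\le h\|v_G\|_2+a\|v_B\|_2$. Hence $\|v_B\|_2\ge\frac23\|v_G\|_2$, and a bad index is deleted with probability at least $4/13>1/4$. The norm never increases, and at most $m$ bad indices can be deleted. The probability of failure is thus at most $\PP(\mathrm{Bin}(8m,1/4)\le m)\le e^{-m/4}$.
\end{proof}

\paragraph{Algorithm: Multistage Gradient Screening (MGS)}
\begin{itemize}
\item \textit{Initialization}: An integer $J\ge1$ with $\|\ts\|_2\le2^{J-1}\sigma$. Set $\theta^{(0)}=0$ and
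\[
n_0=\Big\lfloor\frac n{2J}\Big\rfloor,\qquad\gamma=\sqrt{1+\frac d{n_0}},\qquad\bar\epsilon^2=\Lambda^9\,\frac{s\nu+m\gamma}{n_0}.
\]
\item For $j=1,\dots,J$, set $\lambda=2^{J-j}\sigma$ and take two fresh batches of size $n_0$. We call them the training batch and the reference batch, and we mark the latter with primes.
\begin{enumerate}
\item In both batches, compute the residuals $R_i=Y_i-\ip{X_i}{\theta^{(j-1)}}$. Discard the points with $|R_i|>\Lambda\lambda$ or $\|X_i\|_2>\Lambda\sqrt d$.
\item Let $\bX$ and $\bX'$ have the remaining covariates as rows. Apply $\mathrm{Prune}$ to
\[
H=\begin{pmatrix}\gamma^{-1}\bX\bX^\top&\bX\bX'^\top\\ \bX'\bX^\top&0\end{pmatrix},
\]
and let $I_1$ and $I'$ be the surviving training and reference indices.
\item Compute $\wh g=n_0^{-1}\sum_{i\in I'}R_i'X_i'$. Obtain $I$ from $I_1$ by discarding the $2m$ points with the largest $|\ip{X_i}{\wh g}|$.
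\item Set $\theta^{(j)}=\mathrm{Fit}(I,\lambda,\bar\epsilon)$.
\end{enumerate}
\item \textit{Output}: $\theta^{(J)}$.
\end{itemize}

\begin{proposition}\label{prop:screen}
Grant Assumption~\ref{a:data} with oblivious outliers, and let $\bar\epsilon\le1/2$. Condition on the outliers and on the stages before $j$, and suppose that $\|\theta^{(j-1)}-\ts\|_2\le\lambda$. With probability at least $1-\delta/2$, the set $I$ of stage $j$ contains at least $n_0-11m$ inliers, and
\[
\sum_{i\in I\cap\cO}|Y_i-\ip{X_i}{\ts}|\le58\,\Lambda^4\lambda\,m\gamma .
\]
\end{proposition}

Proposition~\ref{prop:screen} is proved in Appendix~\ref{p:screen}. It uses no structure on $\ts$. Thus the residuals at $\ts$ can be controlled with far fewer samples than would be needed to learn a general $\ts$. Our first main result follows.

\begin{theorem}\label{thm:obl}
Grant Assumptions~\ref{a:struct} and~\ref{a:data} with oblivious outliers, and suppose that $\bar\epsilon\le1/2$. With probability at least $1-J\delta$, the output of MGS satisfies
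\[
\|\theta^{(J)}-\ts\|_2^2\le N(\theta^{(J)}-\ts)^2\le\Lambda^9\sigma^2\bigg(\frac{s\nu}{n_0}+\frac m{n_0}\sqrt{1+\frac d{n_0}}\bigg).
\]
\end{theorem}

\begin{proof}
Suppose that $\|\theta^{(j-1)}-\ts\|_2\le\lambda$, which is true for $j=1$. Since $0\le\ell(x)\le\Lambda\lambda|x|$, Proposition~\ref{prop:screen} bounds the left side of~\eqref{eq:outl} by $58\Lambda^5\lambda^2m\gamma/n_0\le\bar\epsilon^2\lambda^2/\Lambda$. Proposition~\ref{prop:fit} then gives $N(\theta^{(j)}-\ts)\le\bar\epsilon\lambda\le\lambda/2$, which continues the induction. Each stage fails with probability at most $\delta$, and the last one has $\lambda=\sigma$.
\end{proof}

Steps 1 to 3 cost $O(n^2d)$ operations, plus $8m$ eigenvector computations on matrices with at most $n$ rows. Their cost is therefore linear in the dimension. A single stage suffices when $\|\ts\|_2\le\sigma$. Without noise, any $\sigma>0$ is admissible, and the error decreases geometrically in $J$.

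\section{The Adaptive Case with Sum-of-Squares Filtering}\label{sec:ad}

Adaptive outliers can align with the error of $\wh g$ and so escape the screening. We therefore control all sparse directions at once. In this section $\ts$ has at most $s\le p$ nonzero rows, and $\|\cdot\|$ is the sum of the Euclidean norms of the rows. The case $q=1$ is vanilla sparsity.

Let $\cQ$ be the set of positive semidefinite $d\times d$ matrices with trace one whose $p^2$ blocks of size $q\times q$ have nuclear norms summing to at most $s$. When $q=1$, we also require its elements to have the form $\pE[vv^\top]$, where $\pE$ is a pseudo-expectation of degree $8$ in $v,z\in\R^d$ for the constraints
\[
z_l^2-z_l=0,\qquad z_lv_l-v_l=0,\qquad\sum_lz_l-s=0,\qquad\|v\|_2^2-1=0 .
\]
This means that $\pE$ is a linear functional on polynomials of degree at most $8$, which satisfies $\pE1=1$, is nonnegative on squares, and vanishes on multiples of the constraint polynomials. The set $\cQ$ contains $vv^\top$ for every $s$-sparse unit vector $v$, and
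\[
\Phi(M)=\max_{Q\in\cQ}\ip QM
\]
is the value of a semidefinite program of polynomial size. Define
\begin{equation}\label{eq:gad}
\gamma=1+\begin{cases}\min\Big(s/\sqrt n,\ \sqrt{s\sqrt d/n},\ d/n\Big)&\text{if }q=1,\\[3pt] \min\big(s\sqrt{q/n},\ d/n\big)&\text{if }q>1.\end{cases}
\end{equation}

\begin{proposition}\label{prop:cert}
Grant Assumption~\ref{a:data} and let $n\ge sq$. With probability at least $1-\delta/2$, the clean covariates satisfy $\Phi\big(\frac1n\sum_iX_iX_i^\top\big)\le\Lambda^4\gamma$.
\end{proposition}

The proof is in Appendix~\ref{p:cert}. The first and last terms of the minimum come from blockwise and spectral bounds. The middle term comes from the fourth Schatten norm of the $s\times s$ principal submatrices.

\paragraph{Algorithm: Sum-of-Squares Filtering (SSF)}
\begin{itemize}
\item \textit{Initialization}: Set $n_0=n$ and $\bar\epsilon^2=\Lambda^9(s\nu+m\gamma)/n$, with $\gamma$ as in~\eqref{eq:gad}.
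\item Minimize the convex function $\Phi\big(\frac1n\sum_iw_iX_iX_i^\top\big)$ over the weights $w\in[0,1]^n$ with $\sum_iw_i\ge n-m$. Let $I=\{i:w_i\ge1/2\}$.
\item \textit{Output}: $\wh\theta=\mathrm{Fit}(I,\sigma,\bar\epsilon)$.
\end{itemize}

\begin{theorem}\label{thm:ad}
Grant Assumption~\ref{a:data} with adaptive outliers, and suppose that $n\ge sq$ and $\bar\epsilon\le1$. With probability at least $1-\delta$, the output of SSF satisfies
\[
\|\wh\theta-\ts\|_2^2\le N(\wh\theta-\ts)^2\le\Lambda^9\sigma^2\,\frac{s\nu+m\gamma}n .
\]
\end{theorem}

\begin{proof}
The indicator of the inliers is a feasible $w$, and $\Phi$ is monotone for the semidefinite order. By Proposition~\ref{prop:cert}, we get $\frac1n\sum_{i\in I}\ip{X_i}v^2\le2\Lambda^4\gamma$ for all $s$-sparse unit vectors $v$.

Given $u$, sort its rows by decreasing norm and cut them into packets of $s$. This writes $u$ as a sum of $s$-sparse terms whose Euclidean norms add up to at most $\|u\|_2+\|u\|/\sqrt s\le2N(u)$. Hence $\frac1n\sum_{i\in I}\ip{X_i}u^2\le8\Lambda^4\gamma N(u)^2$.

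As $\ell$ is $\Lambda\sigma$-Lipschitz, the Cauchy--Schwarz inequality bounds the left side of~\eqref{eq:outl} by $\Lambda^3\sigma\rho\sqrt{8\gamma m/n}\le\rho^2/\Lambda$. Finally $|I|\ge n-2m$, so $I$ contains at least $n-3m$ inliers and Proposition~\ref{prop:fit} applies.
\end{proof}

\paragraph{Remark} If exponential time is allowed, $\Phi$ can be replaced by the largest sparse eigenvalue. For sub-Gaussian covariates and $n\gtrsim s\nu$ this eigenvalue is $O(1)$, and the same proof gives $\gamma=1$. The factor $\Gamma$ in~\eqref{eq:form} is therefore a computational cost.

\section{Computational Lower Bounds}\label{sec:low}

Let $\bX\in\R^{n\times d}$ and $Y\in\R^n$ collect the data. For two distributions $\PP$ and $\QQ$, the advantage of degree $D$ is
\[
\Adv_D(\PP,\QQ)=\sup_f\frac{|\E_\PP f-\E_\QQ f|}{\sqrt{\Var_\QQ f}} .
\]
Here $f\in L_2(\QQ)$ is a polynomial of degree at most $D$ in $\bX$, whose coefficients may depend arbitrarily on $Y$. A vanishing advantage for polylogarithmic $D$ is the usual evidence that no efficient test distinguishes $\PP$ from $\QQ$~\cite{kwb}.

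\paragraph{The parameter} We take $\ts=\tau W/\sqrt d$, where $W$ is random with $\|W\|_2^2=d$. In the low-rank case, $W$ is the outer product of two uniform sign vectors. In the sparse cases we assume that $s$ divides $p$ and split the rows into $s$ equal blocks. Independently in each block, we fill one uniformly chosen row with independent signs times $\sqrt{p/s}$, and leave the other rows at zero.

The clean model has $X\sim\mathcal N(0,I_d)$ and independent noise $\xi\sim\mathcal N(0,1-\tau^2)$. Equivalently, the label $y$ is standard Gaussian and, given $y$, the covariate is $\mathcal N(y\ts,I_d-\ts\theta^{\star\top})$.

\paragraph{The testing problems} Let $\kappa=\eta/2$. Draw $Y\sim\mathcal N(0,I_n)$, and put each index in $\cO$ independently with probability $\kappa$. Set
\[
\zeta_i=1-\frac{\mathbf 1_{i\in\cO}}\kappa,\qquad e=\frac{\tau Y}{\sqrt d},\qquad b=(\zeta_ie_i)_{i\le n}.
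\]
Let $\chi=0$ in the oblivious case and $\chi=1$ in the adaptive case, and put $\Sigma=I_n+\chi ee^\top$. Viewing $W$ as a vector of $\R^d$, we draw
\begin{align*}
\text{under }\QQ_\chi:&\quad\bX\sim\mathcal N\big(0,\ \Sigma\otimes I_d\big),\\
\text{under }\PP_\chi:&\quad\bX\sim\mathcal N\big(bW^\top,\ (\Sigma-\chi bb^\top)\otimes I_d-I_n\otimes\ts\theta^{\star\top}\big).
\end{align*}
For $\tau\le1/2$, the second covariance is positive on the event $\mathcal E=\{\chi\|b\|_2^2\le1/2\}$. Outside $\mathcal E$, we let $\PP_\chi$ draw $\bX$ as under $\QQ_\chi$.

When $\chi=0$, the outliers cancel the signal in the mean. When $\chi=1$, they also correlate with the noise of the inliers, which cancels their trace in the Gram matrix. The null $\QQ_1$ then carries a dense signal. This is essential, because the mere presence of a signal can be detected efficiently at the oblivious threshold~\cite{chlln}.

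\begin{theorem}\label{thm:low}
Let $\nu$ and $\Gamma$ be given by one of the five entries of Table~\ref{tab}, and let $\chi$ correspond to its column. Suppose that $n\ge s\nu$, $\eta\ge n^{-1/2}$ and $D\log(2d)\le c\sqrt n$. Let $t\le cD^{-10}$ and
\[
C\eta\le\tau^2\le\min\big(1/4,\ t\,\eta\Gamma\big).
\]
Then the following hold, with $\beta=Ce^{-c\sqrt n}$.
\begin{enumerate}
\item Given $\ts$, the law $\PP_0$ is that of an i.i.d.\ sample from a Huber contamination of the clean model at rate $\eta/2$. The law $\PP_1$ is within $\beta$ in total variation of a clean sample with at most $\eta n$ adaptive outliers.
\item We have $\Adv_D(\PP_\chi,\QQ_\chi)\le CD^5\sqrt t+\beta$.
\item Any estimator with $\PP_\chi(\|\wh\theta-\ts\|_2\le\tau/4)\ge2/3$ yields, in polynomial additional time, a test that accepts with probability at least $2/3-\beta$ under $\PP_\chi$ and at most $\beta$ under $\QQ_\chi$.
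\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{p:low}. Take $D$ to be a power of $\log d$ and $t=D^{-11}$. An efficient estimator that improves on $\eta\Gamma$ by a large enough polylogarithmic factor would then solve a testing problem with vanishing advantage. In this situation we call the rate \emph{low-degree optimal}. The statement applies once $\Gamma$ and $n$ exceed a suitable power of $\log d$. The condition $\eta\ge n^{-1/2}$ loses nothing, since otherwise $\eta\Gamma\le s\nu/n$ and the clean rate dominates.

\section{Applications}\label{sec:app}

We now take sub-Gaussian covariates and noise, and $\eta\ge1/n$. The notation $\widetilde O$ hides powers of $\log(nd/\delta)$ and of $\log(2+\|\ts\|_2/\sigma)$. The error bounds hold as soon as the bracket in~\eqref{eq:form} is below the inverse of such a factor. By \emph{sample size} we mean the number of samples needed for an error of at most $\sigma/10$, when $\eta$ is below the inverse of such a factor.

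Each corollary follows by inserting the value of $\nu$ into Theorems~\ref{thm:obl} and~\ref{thm:ad} and keeping the better applicable bound. The sample sizes solve $s\nu/n+\eta\Gamma\approx1$, and their optimality is Theorem~\ref{thm:low} with $\tau=1/2$.

\subsection{Vanilla sparse estimation}

\begin{corollary}
For $s$-sparse vectors, polynomial-time algorithms achieve the sample sizes
\begin{align*}
&\widetilde O\big(s+\eta^2\min(s^2,d)\big)&&\text{against oblivious outliers},\\
&\widetilde O\big(s+\min(\eta^2s^2,\ \eta^2s\sqrt d,\ \eta d)\big)&&\text{against adaptive outliers},
\end{align*}
and the error rates in the first row of Table~\ref{tab}. All of these are low-degree optimal.
\end{corollary}

The two models agree for $s\le\sqrt d$, which is the range addressed by the lower bounds of~\cite{dks,bb}. For $\sqrt d\le s\le\eta^2d$, the sample sizes differ by the factor $\min(s/\sqrt d,1/\eta)$. This factor reaches $d^{1/6}$ at $s=d^{2/3}$ and $\eta=d^{-1/6}$. The corollary also shows that, at every sparsity level, a fraction of nearly $d^{-1/4}$ of adaptive outliers can be tolerated with $\widetilde O(s)$ samples.

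\subsection{Group sparse estimation}

\begin{corollary}
For $s$ active groups among $p$ groups of size $q$ and oblivious outliers, a polynomial-time algorithm achieves the sample size
\[
\widetilde O\big(sq+\eta^2q\min(s^2,p)\big),
\]
which is low-degree optimal. Against adaptive outliers, the low-degree threshold is at least $sq+q\min(\eta^2s^2,\eta^2s\sqrt p,\eta p)$, up to logarithmic factors.
\end{corollary}

The separation thus begins when the number of active groups passes the square root of the number of groups, however large the groups are. SSF attains the adaptive threshold whenever the minimum is given by its first or last term.

\subsection{Low-rank matrix recovery}

\begin{corollary}
For $p\times q$ matrices of rank at most $s$ and oblivious outliers, MGS achieves
\[
\|\wh\theta-\ts\|_2^2=\sigma^2\,\widetilde O\bigg(\frac{s(p+q)}n+\eta+\eta\sqrt{\frac{pq}n}\bigg),
\]
and hence the sample size $\widetilde O(s(p+q)+\eta^2pq)$. Both are low-degree optimal.
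\end{corollary}

Under contamination, this addresses two questions of~\cite{mg} together. A fraction of the sensing matrices may be arbitrary, and the rank does not multiply $\eta$. The lower bound already holds at rank one. The sample size is polynomially smaller than the ambient dimension $pq$ whenever $\eta$ and $s/\min(p,q)$ are polynomially small.

\section{Conclusion}

We have determined, up to logarithmic factors and within the low-degree framework, the cost of oblivious outliers for three standard structures and the cost of adaptive outliers for sparse vectors. The algorithms suggest why the two costs differ. Against oblivious outliers it is enough to control the loss at the true parameter, and this can be done before that parameter is known. Four problems remain open: handling an unknown covariance, finding sharp rates under only four moments, attaining the middle adaptive regime for groups, and deriving the separation from a standard average-case assumption.

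\appendix
\section{Proofs}

\subsection{Conventions and standard inequalities}

We call an event \emph{likely} if it fails with probability at most $c_0\delta$, where $c_0\to0$ as $C_0\to\infty$. Each proof intersects a bounded number of likely events. We have $\Lambda\ge C_0(1+\log(nd/\delta))$, and Markov's inequality gives
\begin{equation}\label{eq:markov}
\|U\|_{L_k}\le2Ka\quad\Longrightarrow\quad\PP(|U|>\Lambda a)\le\Big(\frac{2K}\Lambda\Big)^k\le\frac\delta{C_0nd}.
\end{equation}
Besides the scalar and matrix Bernstein inequalities, symmetrization and contraction, we use the following facts from~\cite{tropp,blm}.

\begin{itemize}
\item[(F1)] \emph{Matrix Chernoff.} Let $B_i$ be independent positive semidefinite matrices of size $r$ with $\|B_i\|_\op\le L$, and let $\mu=\|\sum\E B_i\|_\op$. Then $\E\|\sum B_i\|_\op\le2\mu+L\log r$ and $\PP(\|\sum B_i\|_\op>2\mu+Lx)\le re^{-x}$.
\item[(F2)] \emph{Matrix Khintchine.} For fixed matrices $B_i$ with at most $r$ rows and columns,
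\[
\E\Big\|\sum\varepsilon_iB_i\Big\|_\op^2\le C\log(2r)\Big(\Big\|\sum B_iB_i^\top\Big\|_\op+\Big\|\sum B_i^\top B_i\Big\|_\op\Big).
\]
\item[(F3)] \emph{Talagrand.} Let $U$ be the largest absolute deviation of an empirical mean of $n$ i.i.d.\ points, over functions bounded by $L$ with variance at most $v$. Then $U\le2\E U+\sqrt{2vx/n}+CLx/n$ with probability at least $1-e^{-x}$.
\item[(F4)] \emph{Marcinkiewicz--Zygmund and Rosenthal.} For centered i.i.d.\ variables $U_i$ and $j\ge2$, the norm $\|\sum_{i\le n}U_i\|_{L_j}$ is at most $C\sqrt{jn}\,\|U_1\|_{L_j}$, and also at most $Cj(\sqrt n\|U_1\|_{L_2}+n^{1/j}\|U_1\|_{L_j})$.
\end{itemize}

\begin{lemma}\label{lem:sub}
Let the rows of $\bX_0$ be $n_0\le n$ clean covariates, and let $P$ be a fixed orthogonal projection of rank $r$. It is likely that $\|\bX_0P\|_\op^2\le2n_0+\Lambda^3r$.
\end{lemma}

\begin{proof}
By Minkowski's inequality, $\|PX\|_2$ has $L_k$ norm at most $K\sqrt r$. By~\eqref{eq:markov}, it is likely that $\|PX_i\|_2\le\Lambda\sqrt r$ for all $i$. Apply (F1) with $x=\Lambda$ to the matrices $PX_iX_i^\top P\,\mathbf 1\{\|PX_i\|_2\le\Lambda\sqrt r\}$, whose expectations are dominated by $I_d$.
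\end{proof}

\subsection{Proof of Proposition~\ref{prop:fit}}\label{p:fit}

Let $\phi(x)=\frac12\min(x^2,\Lambda^2\lambda^2)$ and $f_u=\phi(\xi-\ip Xu)-\phi(\xi)$, where $N(u)\le\rho\le\lambda$. The variable $U=\xi-\ip Xu$ satisfies $\E U^2=\E\xi^2+\|u\|_2^2$ and $\|U\|_{L_k}\le2K\lambda$. Hence
\[
\E\big[U^2\mathbf 1_{|U|>\Lambda\lambda}\big]\le\Lambda^2\lambda^2\Big(\frac{2K}\Lambda\Big)^k\le\frac{\Lambda^2\lambda^2}n\qquad\text{and}\qquad\E f_u\ge\frac12\|u\|_2^2-\frac{\Lambda^2\lambda^2}n .
\]
The function $\phi$ is $\Lambda\lambda$-Lipschitz, so $\E f_u^2\le\Lambda^2\lambda^2\rho^2$, and $|f_u|\le\Lambda^2\lambda^2/2$. We apply symmetrization, contraction and (F3) with $x=\Lambda$ to the clean batch. It is likely that the empirical mean of $f_u$ differs from $\E f_u$, uniformly in $u$, by at most
\[
C\Lambda\lambda\rho\sqrt{\frac{s\nu+\Lambda}{n_0}}+\frac{C\Lambda^3\lambda^2}{n_0}\le\frac{C\rho^2}{\sqrt\Lambda}.
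\]

It is also likely that $|\xi_i|\le\Lambda\lambda$ for all clean points. Then every inlier satisfies $\ell_i(\ts+u)-\ell_i(\ts)\ge f_u(X_i,Y_i)$, because $\ell\ge\phi$ with equality at $\xi_i$. At most $11m$ clean points are missing from $I$, and together they contribute at most $6m\Lambda^2\lambda^2/n_0\le6\rho^2/\Lambda^2$ to the empirical mean. Adding~\eqref{eq:outl} and taking $C_0$ large, we obtain
\[
\frac1{n_0}\sum_{i\in I}\big(\ell_i(\ts+u)-\ell_i(\ts)\big)\ge\frac12\|u\|_2^2-\frac{\rho^2}{1000}\qquad\text{whenever }N(u)\le\rho .
\]

Now let $N(u)=\rho$. If $\|u\|_2\le\rho/6$, then $\|u\|=\sqrt s\rho$, and by Assumption~\ref{a:struct} the penalty increases by at least $\rho^2/200$. If $\|u\|_2>\rho/6$, the penalty decreases by at most $\rho^2/100$, and $\frac1{72}>\frac1{100}+\frac1{1000}$. In both cases the objective is strictly larger at $\ts+u$ than at $\ts$. By convexity, every minimizer $\wh\theta$ satisfies $N(\wh\theta-\ts)\le\rho$.\qed

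\subsection{Proof of Proposition~\ref{prop:screen}}\label{p:screen}

By obliviousness, the two clean batches remain independent i.i.d.\ samples after the conditioning, and $\Delta=\ts-\theta^{(j-1)}$ is fixed. Let $\bX_0$ and $\bX_0'$ be their covariate matrices, including the points that were replaced. Let $g_0$ be the average of $R_i'X_i'$ over the whole clean reference batch. Assumption~\ref{a:data} gives $\E g_0=\Delta$.

\paragraph{Three likely events}
\begin{itemize}
\item[(a)] Every clean point satisfies $|R_i|\le\Lambda\lambda$, $|\ip{X_i}\Delta|\le\Lambda\lambda$ and $\|X_i\|_2\le\Lambda\sqrt d$. This follows from~\eqref{eq:markov}. In particular, Step 1 discards no inlier.

\item[(b)] Let $P$ project onto the span of all training covariates, clean or outlying. It has rank at most $2n_0$ and is independent of $\bX_0'$. Lemma~\ref{lem:sub} gives
\[
\|\bX_0\|_\op^2\le\Lambda^3n_0\gamma^2\qquad\text{and}\qquad\|\bX_0'P\|_\op^2\le4\Lambda^3n_0 .
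\]

\item[(c)] Every training point that survives Step 1 satisfies $|\ip{X_i}{g_0-\Delta}|\le\Lambda^3\lambda\gamma$. To see this, note that for fixed $x$ a clean product $R\ip Xx$ has $L_{k/2}$ norm at most $2K^2\lambda\|x\|_2$. By (F4) and Markov's inequality, $|\ip x{g_0-\Delta}|$ exceeds $\Lambda^2\lambda\|x\|_2/\sqrt{n_0}$ with probability at most $\delta/(C_0n)$. All training points, \emph{outliers included}, are independent of $g_0$, and the survivors have norm at most $\Lambda\sqrt d$. A union bound proves the claim.
\end{itemize}

\paragraph{The effect of pruning} We have $\bX_0=\bX_0P$. By (b), the submatrix of $H$ indexed by the inliers has norm at most
\[
\gamma^{-1}\|\bX_0\|_\op^2+\|\bX_0\|_\op\|\bX_0'P\|_\op\le3\Lambda^3n_0\gamma .
\]
Since $m\ge\Lambda$, Lemma~\ref{lem:prune} makes it likely that the pruned matrix has norm at most $9\Lambda^3n_0\gamma$. Let $\bX_1$ and $\bX_1'$ collect the rows indexed by $I_1$ and $I'$. The blocks of the pruned matrix give $\|\bX_1\|_\op^2\le9\Lambda^3n_0\gamma^2$ and the first inequality below. The second then follows from $\bX_1=\bX_1P$ and (b):
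\[
\|\bX_1\bX_1'^\top\|_\op\le9\Lambda^3n_0\gamma,\qquad\|\bX_1\bX_0'^\top\|_\op\le6\Lambda^3n_0\gamma .
\]
The sum defining $\wh g$ contains at most $m$ outliers and misses at most $9m$ clean points. Therefore $n_0(\wh g-g_0)=\bX_1'^\top a-\bX_0'^\top a_0$ for vectors with $\|a\|_2\le\Lambda\lambda\sqrt m$ and $\|a_0\|_2\le3\Lambda\lambda\sqrt m$. With $L=\Lambda^4\lambda\gamma$, we conclude that
\begin{equation}\label{eq:l2}
\|\bX_1(\wh g-g_0)\|_2\le27L\sqrt m .
\end{equation}

\paragraph{The effect of screening} By~\eqref{eq:l2}, at most $m$ points of $I_1$ have $|\ip{X_i}{\wh g-g_0}|>27L$. By (a) and (c), every other inlier of $I_1$ has $|\ip{X_i}{\wh g}|\le29L$. So at most $2m$ points of $I_1$ exceed $29L$, and Step 3 discards all of them. The set $I$ keeps at least $n_0-m-8m-2m$ inliers. Finally, for $i\in I\cap\cO$, write
\[
Y_i-\ip{X_i}{\ts}=R_i-\ip{X_i}{\wh g}+\ip{X_i}{\wh g-g_0}+\ip{X_i}{g_0-\Delta}.
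\]
Summed in absolute value over $I\cap\cO$, the four terms contribute at most $mL$, $29mL$, $27mL$ and $mL$. For the third term we use~\eqref{eq:l2} and the Cauchy--Schwarz inequality.\qed

\subsection{Proof of Proposition~\ref{prop:cert}}\label{p:cert}

The bound involving $d/n$ follows from Lemma~\ref{lem:sub} and $\Phi\le\|\cdot\|_\op$.

For the other bounds, replace $X_i$ by zero if one of its $p$ rows has norm above $\Lambda\sqrt q$. By~\eqref{eq:markov}, it is likely that this changes nothing. We keep the notation $X_i$. Set $\Sigma=\E X_iX_i^\top\preceq I_d$ and $\wh\Sigma=\frac1n\sum_iX_iX_i^\top$, so that
\[
\Phi(\wh\Sigma)\le1+U,\qquad U=\max_{Q\in\cQ}|\ip Q{\wh\Sigma-\Sigma}| .
\]
Each $q\times q$ block of $X_iX_i^\top$ has norm and matrix variance at most $\Lambda^2q$. By the matrix Bernstein inequality and $n\ge q$, it is likely that all blocks of $\wh\Sigma-\Sigma$ have norm at most $C\Lambda^3\sqrt{q/n}$. Thus $U\le C\Lambda^3s\sqrt{q/n}$.

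It remains to prove the middle bound for $q=1$. We may assume that $s\ge\sqrt d$, since otherwise the previous bound is better. Then $n^2\ge d$. The variables $\ip Q{X_iX_i^\top}$ lie in $[0,s\Lambda^2]$ and have mean at most one. By (F3) and $s\le n$, it is likely that $U\le2\E U+C\Lambda^3$. By symmetrization, it now suffices to show that $M=\sum_i\varepsilon_iX_iX_i^\top$ satisfies
\begin{equation}\label{eq:goal}
\E\sup_{\pE}|\pE\,v^\top Mv|\le C\Lambda^3(s^2n^2d)^{1/4}.
\end{equation}

\paragraph{Step 1: passing to a Schatten norm} For a symmetric matrix $A$ whose entries are quadratic polynomials, write $|A|_4=(\pE\Tr A^4)^{1/4}$. The Cauchy--Schwarz inequality holds for $\pE$. Applying it twice, with $\|A_1A_2\|_2^2=\Tr(A_1^2A_2^2)$, gives
\begin{equation}\label{eq:holder}
|\pE\Tr(A_1A_2A_3A_4)|\le|A_1|_4|A_2|_4|A_3|_4|A_4|_4 .
\end{equation}
Let $Z=\mathrm{diag}(z)$ and $A=ZMZ$. In the same way,
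\[
|\pE\,v^\top Mv|=|\pE\,v^\top Av|\le\big(\pE\ip{A^2}{vv^\top}\big)^{1/2}\le|A|_4 .
\]

\paragraph{Step 2: decoupling} Give each index $i$ an independent uniform color in $\{1,2,3,4\}$. Let $M_a$ be the part of the sum $M$ with color $a$, and write $4ZM_aZ=A+F_a$. Expand $\Tr\prod_a(A+F_a)$, and bound the terms containing some $F_a$ by~\eqref{eq:holder} and Young's inequality. This gives
\[
|A|_4^4\le2\,\pE\Tr\prod_{a=1}^4(4ZM_aZ)+C\sum_a|F_a|_4^4 .
\]
Modulo the constraints, $\Tr\prod_a(ZM_aZ)=(z\otimes z)^\top T(z\otimes z)$, where
\[
T_{(j_1,j_3),(j_2,j_4)}=(M_1)_{j_1j_2}(M_2)_{j_2j_3}(M_3)_{j_3j_4}(M_4)_{j_4j_1}.
\]
We have $\pE\|z\otimes z\|_2^2=s^2$. Averaging over the colors, with $\pE$ fixed, yields
\begin{equation}\label{eq:split}
|A|_4^4\le Cs^2\,\E_{\rm col}\|T\|_\op+C\,\E_{\rm col}|F_1|_4^4 .
\end{equation}

\paragraph{Step 3: the fluctuation term} We have $F_1=\sum_i\beta_i\varepsilon_iZX_iX_i^\top Z$, where the $\beta_i\in\{-1,3\}$ are independent and centered. Put $c_{ij}=\sum_lz_lX_{il}X_{jl}$. Modulo the constraints, $\E_{\rm col}\Tr F_1^4$ is a combination of the terms $c_{ii}c_{jj}c_{ij}^2$ and $c_{ij}^4$, with coefficients in $[0,C]$.

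Both $c_{ii}c_{jj}$ and $c_{ij}^2$ are sums over $(l,l')$ of $z_lz_{l'}$ times a coefficient of modulus at most $\Lambda^4$. Moreover $\pE[z_lz_{l'}c_{ij}^2]=\pE(z_lz_{l'}c_{ij})^2\ge0$. It follows that
\[
\E_{\rm col}|F_1|_4^4\le C\Lambda^4s^2\,\pE\sum_{i,j}c_{ij}^2=C\Lambda^4s^2n^2\sum_{l,l'}\pE[z_lz_{l'}]\,\wh\Sigma_{ll'}^2 .
\]
Since $0\le\pE z_lz_{l'}\le\pE z_l$ and $\sum_{l'}\Sigma_{ll'}^2\le1$, the last sum is at most $2s+2s^2\max_{l,l'}(\wh\Sigma-\Sigma)_{ll'}^2$. This bound does not depend on $\pE$. By Hoeffding's inequality, the maximum has expectation at most $C\Lambda^5/n$. As $s\le\min(n,d)$, the second term of~\eqref{eq:split} contributes at most $C\Lambda^9s^2n^2d$ to $\E\sup_{\pE}|A|_4^4$.

\paragraph{Step 4: the decoupled term} Fix the colors, so that $M_1,\dots,M_4$ are independent. Consider matrices $B$ with rows $(j_1,j_3)$ and columns $(j_2,j_4)$. For $S\subseteq\{1,2,3,4\}$, let $\|B\|_{(S)}$ be the largest operator norm of a submatrix obtained by fixing the indices $j_a$, $a\in S$. It is the norm of the direct sum $B_S$ of these submatrices, which has at most $d^4$ rows and columns.

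Fix $B$, an odd $a$ and an even $b$. Let $B^+$ be obtained by multiplying each entry of $B$ by the $(j_a,j_b)$ entry of one of the matrices $M_1,\dots,M_4$. Then $B^+_S=\sum_i\varepsilon_iD_iB_SD_i'$, a sum of at most $n$ terms, where $D_i$ and $D_i'$ are diagonal with entries $X_{ij_a}$ and $X_{ij_b}$. We have
\[
(D_iB_SD_i')(D_iB_SD_i')^\top\preceq\Lambda^2D_iB_SB_S^\top D_i,\qquad\|D_iB_SB_S^\top D_i\|_\op\le\Lambda^2\|B\|_{(S)}^2 .
\]
The mean of $D_iB_SB_S^\top D_i$ is the entrywise product of $B_SB_S^\top$ with $(\Sigma_{j_aj_a'})$. By Schur's product theorem, this mean can only increase when $\Sigma$ is replaced by $I_d$. Its norm is therefore at most $\|B\|_{(S\cup\{a\})}^2$. The same reasoning applies to the transpose, with $b$ in place of $a$. Facts (F2) and (F1) now give
\[
\E\|B^+\|_{(S)}^2\le C\Lambda^6\Big(n\|B\|_{(S\cup\{a\})}^2+n\|B\|_{(S\cup\{b\})}^2+\|B\|_{(S)}^2\Big).
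\]

The matrix $T$ is built from the all-ones matrix by four such multiplications, one for each edge of the cycle $1,2,3,4$. The all-ones matrix has $\|\cdot\|_{(S)}^2=d^{4-|S|}$. Apply the inequality four times, starting from $S=\emptyset$. In each of the $81$ resulting terms, some number $r\le4$ of edges pay a factor $n$ and put one of their endpoints in $S$. A vertex lies on two edges, so $|S|\ge r/2$. Using $n^2\ge d$, we get
\[
\E\|T\|_\op^2\le C\Lambda^{24}\max_{0\le r\le4}n^rd^{4-r/2}=C\Lambda^{24}n^4d^2 .
\]
Together with Step 3, this gives $\E\sup_{\pE}|A|_4^4\le C\Lambda^{12}s^2n^2d$. Jensen's inequality and Step 1 then prove~\eqref{eq:goal}.\qed

\subsection{Proof of Theorem~\ref{thm:low}}\label{p:low}

The hypotheses imply $\Gamma\ge1$, and hence $n\le d$. They also imply $1/(2\sqrt n)\le\kappa\le1/4$. Let $a=\sqrt\kappa\,(\zeta_iY_i)_{i\le n}$, so that $b=\tau a/\sqrt{\kappa d}$. We have $\E\zeta_i=0$, $\kappa\,\E\zeta_i^2=1-\kappa$ and $|\zeta_i|\le1/\kappa$. By Bernstein's inequality, with probability at least $1-Ce^{-c\kappa n}$,
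\begin{equation}\label{eq:typ}
|\cO|\le\eta n,\qquad n/2\le\|a\|_2^2\le2n,\qquad\|Y\|_2^2\le2n .
\end{equation}
If $\chi=1$, then $\Gamma\le d/n$, and~\eqref{eq:typ} gives $\|b\|_2^2\le2\tau^2n/(\kappa d)\le4t\le1/2$. So $\mathcal E$ fails with probability at most $Ce^{-c\sqrt n}$.

\subsubsection{The outliers are admissible}

For $\chi=0$ and given $\ts$, the observations are i.i.d., and those outside $\cO$ follow the clean model. This is Huber's model.

For $\chi=1$, condition on $(Y,\cO,W)$ in $\mathcal E$. Since $b_i=e_i$ outside $\cO$, the matrix $\Sigma-bb^\top$ restricts to the identity there. The rows outside $\cO$ thus have exactly the clean conditional law. The adversary draws $\cO$, keeps these rows and all the labels, and redraws the rows in $\cO$ from their Gaussian conditional law given the others. If~\eqref{eq:typ} fails, it does nothing. This proves the first claim.

\subsubsection{The advantage is small}

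\paragraph{Hermite expansion} The labels have the same law under $\PP_\chi$ and $\QQ_\chi$. Under $\QQ_\chi$, the matrix $\Sigma^{-1/2}\bX$ is standard Gaussian and independent of $Y$. Let $H_\alpha$ be the monic Hermite polynomials in its entries. By the Cauchy--Schwarz inequality,
\[
\Adv_D^2\le\E\sum_{1\le|\alpha|\le D}\frac{\E_{\PP_\chi}[H_\alpha\mid Y]^2}{\alpha!}.
\]
Take independent vectors $h\sim\mathcal N(0,I_n)$ and $G\sim\mathcal N(0,I_d)$, and define the complex matrix
\[
S=\frac\tau{\sqrt{\kappa d}}\,\Sigma^{-1/2}\Big((a+\ii\sqrt\kappa\,h)W^\top+\ii\chi\,aG^\top\Big).
\]
Given $(Y,\cO,W)$ in $\mathcal E$, the matrix $\Sigma^{-1/2}\bX$ is Gaussian under $\PP_\chi$. Its mean is $\mathrm{Re}\,S$, and its covariance is the identity minus the covariance of $\mathrm{Im}\,S$. Comparing generating functions shows that $\E_{\PP_\chi}[H_\alpha\mid Y]=\E[\mathbf 1_{\mathcal E}S^\alpha\mid Y]$.

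We now remove the indicator. Since $n,D\le d$, the variable $1+\|S\|_2$ has $L_{4D}$ norm at most $Cd$. Hence
\[
\E\Big[\mathbf 1_{\mathcal E^c}\sum_{|\alpha|\le D}\frac{|S^\alpha|^2}{\alpha!}\Big]=\E\Big[\mathbf 1_{\mathcal E^c}\sum_{j\le D}\frac{\|S\|_2^{2j}}{j!}\Big]\le(Cd)^{2D}\,\PP(\mathcal E^c)^{1/2}\le Ce^{-c\sqrt n}.
\]
The numbers $\E[S^\alpha\mid Y]$ are real, by the symmetry of $(h,G)$. Let $S'$ be an independent copy of $S$ given $Y$, and let $\ip S{S'}$ be the bilinear pairing, without conjugation. The multinomial formula gives
\begin{equation}\label{eq:adv}
\Adv_D^2\le2\sum_{j=1}^D\frac{\E\ip S{S'}^j}{j!}+Ce^{-c\sqrt n}.
\end{equation}

\paragraph{Overlaps between samples} Write $[x,y]=x^\top\Sigma^{-1}y/\sqrt n$. Let $\Xi$ be the maximum of $|[x,y]|$ over $x\in\{a,h\}$ and $y\in\{a',h'\}$. The Sherman--Morrison formula and $\tau^2/d\le1/n$ give
\[
\sqrt n\,|[x,y]|\le|x^\top y|+|Y^\top x|\,|Y^\top y|/n .
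\]
Each of the three inner products on the right is a sum of $n$ centered i.i.d.\ terms. Each term is a product of two standard Gaussians, possibly equal, and of at most two independent factors $\sqrt\kappa\,\zeta$. Its variance is at most $3$, and its $j$-th absolute moment is at most $(Cj)^j\kappa^{2-j}$. As $n\kappa^{2-j}\le(2\sqrt n)^j$, fact (F4) bounds the $L_j$ norm of each sum by $Cj^2\sqrt n$. Therefore
\begin{equation}\label{eq:xi}
\|\Xi\|_{L_j}\le Cj^4\qquad(j\ge2).
\end{equation}

Set $x_0=[a,a']$, $x_1=\sqrt\kappa\,[h,a']$, $x_2=\sqrt\kappa\,[a,h']$, $x_3=\kappa[h,h']$ and $\omega=\tau^2\sqrt n/(\kappa d)$. Then
\begin{equation}\label{eq:SS}
\ip S{S'}=\omega\Big(\alpha_1\ip W{W'}+\chi\big(\ii\alpha_2\ip W{G'}+\ii\alpha_3\ip G{W'}-\alpha_4\ip G{G'}\big)\Big),
\end{equation}
where
\[
\alpha_1=x_0+\ii x_1+\ii x_2-x_3,\qquad\alpha_2=x_0+\ii x_1,\qquad\alpha_3=x_0+\ii x_2,\qquad\alpha_4=x_0 .
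\]
In particular $|\alpha_1|\le4\Xi$ and $\sum_r|\alpha_r|\le9\Xi$. Let $\E_1$ denote expectation over $(W,W',G,G')$, which is independent of these coefficients. Clearly $\E_1\ip S{S'}=0$. We claim that
\begin{equation}\label{eq:claim}
|\E_1\ip S{S'}^j|\le j!\,(18j\sqrt t\,\Xi)^j\qquad(j\ge2).
\end{equation}

\paragraph{The low-rank case} Here $\chi=0$ and $\omega\sqrt d=\tau^2/(\kappa\Gamma)\le2t$. The variable $\ip W{W'}$ is the product of two independent sums of $p$ and $q$ signs, so its $L_j$ norm is at most $j\sqrt d$. This proves~\eqref{eq:claim}.

\paragraph{The sparse cases} Under $\E_1$, expression~\eqref{eq:SS} is a sum of $s$ independent copies of a variable $V$, one for each block of rows. The odd moments of $V$ vanish, by the symmetry $(W,G)\mapsto-(W,G)$.

We start with the second moment. Restricted to one block, the four inner products are uncorrelated and have variance $d/s$. If $\chi=0$, then $\Gamma\le\sqrt{d/n}$, and so $s|\E_1V^2|=d\omega^2|\alpha_1|^2\le64t^2\Xi^2$. If $\chi=1$, the leading term $x_0^2$ cancels, which is the gain from adaptivity:
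\[
s\,\E_1V^2=d\omega^2(\alpha_1^2-\alpha_2^2-\alpha_3^2+\alpha_4^2)=d\omega^2\big(x_3^2-2x_1x_2-2x_3(x_0+\ii x_1+\ii x_2)\big).
\]
The modulus of this quantity is at most $9\kappa d\omega^2\Xi^2=9\tau^4n\Xi^2/(\kappa d)$. Since $\Gamma\le d/n$, this is at most $18t\,\Xi^2$.

Now let $l\ge4$. Within a block, $W$ and $W'$ select the same row with probability $s/p$. The $l$-th absolute moment of their inner product is therefore at most $(s/p)(lp\sqrt q/s)^l$. The other three inner products have $l$-th absolute moment at most $l^l(d/s)^{l/2}$, which is no larger. Hence
\[
s\,\E_1|V|^l\le\frac{s^2}p\bigg(9l\,\Xi\,\frac{\tau^2}\kappa\,\frac{\sqrt n}{s\sqrt q}\bigg)^l\le\bigg(\frac{9l\,\Xi\,\tau^2}{\kappa\,\Gamma'}\bigg)^l,\qquad\Gamma'=\min\bigg(s\sqrt{\frac qn},\sqrt{\frac{sq\sqrt p}n}\bigg),
\]
where we used $(s^2/p)^{1/l}\le\max(1,s^2/p)^{1/4}$. In both columns of Table~\ref{tab} we have $\Gamma'\ge\Gamma$, so $\tau^2/(\kappa\Gamma')\le2t$.

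We have shown that $s|\E_1V^l|\le(18l\sqrt t\,\Xi)^l$ for every $l\ge1$. Expand the $j$-th power of the sum, and group the terms according to which factors come from the same block. There are at most $j!$ such partitions. One with parts of sizes $l_1,l_2,\dots$ contributes at most $\prod_rs|\E_1V^{l_r}|$ in modulus. This proves~\eqref{eq:claim}.

Combining~\eqref{eq:adv}, \eqref{eq:xi} and~\eqref{eq:claim}, we obtain
\[
\Adv_D^2\le2\sum_{j=2}^D(CD^5\sqrt t)^j+Ce^{-c\sqrt n}.
\]
The second claim follows, since $t\le cD^{-10}$.

\subsubsection{An estimator gives a test}

Condition on $(Y,\cO,W)$ satisfying~\eqref{eq:typ}. Then $\|e\|_2\le1$. We have $\bX=\mathbf N$ under $\QQ_\chi$ and $\bX=bW^\top+\mathbf N$ under $\PP_\chi$, where in each case $\mathbf N$ is centered Gaussian with covariance at most twice the identity. The $s$-sparse unit vectors have Gaussian width at most $C\sqrt{s\nu}\le C\sqrt n$. By Gaussian comparison and concentration, there is a universal constant $C_1$ such that, with probability at least $1-e^{-n}$, we have $\|\mathbf Nv\|_2\le C_1\sqrt n$ for all these vectors $v$.

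Given $\wh\theta$, compute its nearest $s$-sparse point, by thresholding or by a singular value decomposition. Reject if this point is zero. Otherwise normalize it to a unit vector $\wh v$, and accept if $\|\bX\wh v\|_2>C_1\sqrt n$. Under $\QQ_\chi$, the test rejects on the event above.

Under $\PP_\chi$, suppose that $\|\wh\theta-\ts\|_2\le\tau/4$. The nearest $s$-sparse point is then within $\tau/2$ of $\ts$, so $\ip W{\wh v}\ge\sqrt{3d}/2$. Consequently,
\[
\|\bX\wh v\|_2\ge\frac{\sqrt{3d}}2\|b\|_2-C_1\sqrt n\ge\bigg(\frac{\sqrt3\,\tau}{2\sqrt\eta}-C_1\bigg)\sqrt n>C_1\sqrt n,
\]
because $\tau^2\ge C\eta$. This proves the third claim.\qed

\begin{thebibliography}{99}
\small

\bibitem{abl} P.~Awasthi, M.-F. Balcan, and P.~M. Long. The power of localization for efficiently learning linear separators with noise. \emph{Journal of the ACM}, 63(6), 2017.

\bibitem{bdls} S.~Balakrishnan, S.~S. Du, J.~Li, and A.~Singh. Computationally efficient robust sparse estimation in high dimensions. In \emph{COLT}, 2017.

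\bibitem{blmt} G.~Blanc, J.~Lange, A.~Malik, and L.-Y. Tan. On the power of adaptivity in statistical adversaries. In \emph{COLT}, 2022.

\bibitem{bv} G.~Blanc and G.~Valiant. Adaptive and oblivious statistical adversaries are equivalent. In \emph{STOC}, 2025.

\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{bb} M.~Brennan and G.~Bresler. Reducibility and statistical-computational gaps from secret leakage. In \emph{COLT}, 2020.

\bibitem{cp} E.~J. Cand\`es and Y.~Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Transactions on Information Theory}, 57(4):2342--2359, 2011.

\bibitem{chlln} C.~Canonne, S.~B. Hopkins, J.~Li, A.~Liu, and S.~Narayanan. The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination. arXiv:2307.10273, 2023.

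\bibitem{dhpt} I.~Diakonikolas, S.~B. Hopkins, A.~Pensia, and S.~Tiegel. SoS certificates for sparse singular values and their applications: Robust statistics, subspace distortion, and more. arXiv:2412.21203, 2024.

\bibitem{dkklms} I.~Diakonikolas, G.~Kamath, D.~M. Kane, J.~Li, A.~Moitra, and A.~Stewart. Robustly learning a Gaussian: Getting optimal error, efficiently. In \emph{SODA}, 2018.

\bibitem{dklp} I.~Diakonikolas, D.~M. Kane, J.~C.~H. Lee, and A.~Pensia. Outlier-robust sparse mean estimation for heavy-tailed distributions. arXiv:2211.16333, 2022.

\bibitem{dks} I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.

\bibitem{dkns} T.~d'Orsi, P.~K. Kothari, G.~Novikov, and D.~Steurer. Sparse PCA: Algorithms, adversarial perturbations and certificates. In \emph{FOCS}, 2020.

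\bibitem{gao} C.~Gao. Robust regression via multivariate regression depth. \emph{Bernoulli}, 26(2), 2020.

\bibitem{jv} H.~Jia and A.~Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594, 2026.

\bibitem{kwb} D.~Kunisky, A.~S. Wein, and A.~S. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

\bibitem{ll} G.~Lecu\'e and M.~Lerasle. Robust machine learning by median-of-means: Theory and practice. \emph{The Annals of Statistics}, 48(2):906--931, 2020.

\bibitem{li} S.~Li, Y.~Cheng, I.~Diakonikolas, J.~Diakonikolas, R.~Ge, and S.~J. Wright. Robust second-order nonconvex optimization and its application to low rank matrix sensing. arXiv:2403.10547, 2024.

\bibitem{ln} C.-H. Liu and G.~Novikov. Robust sparse regression with non-isotropic designs. arXiv:2410.23937, 2024.

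\bibitem{lslc} L.~Liu, Y.~Shen, T.~Li, and C.~Caramanis. High dimensional robust sparse regression. In \emph{AISTATS}, 2020.

\bibitem{mw} C.~Mao and A.~S. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.

\bibitem{mg} I.~Merad and S.~Ga\"iffas. Robust methods for high-dimensional linear learning. arXiv:2208.05447, 2022.

\bibitem{nrwy} S.~N. Negahban, P.~Ravikumar, M.~J. Wainwright, and B.~Yu. A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers. \emph{Statistical Science}, 27(4):538--557, 2012.

\bibitem{pjl} A.~Pensia, V.~Jog, and P.-L. Loh. Robust regression with covariate filtering: Heavy tails and adversarial contamination. arXiv:2009.12976, 2020.

\bibitem{pisier} G.~Pisier. An inequality for $p$-orthogonal sums in non-commutative $L_p$. \emph{Illinois Journal of Mathematics}, 44(4), 2000.

\bibitem{sasai} T.~Sasai. Robust and sparse estimation of linear regression coefficients with heavy-tailed noises and covariates. arXiv:2206.07594, 2022.

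\bibitem{tropp} J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 8(1--2):1--230, 2015.

\end{thebibliography}
\end{document}
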